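# On the margin distribution bound: a short proof from two noisy classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the margin distribution bound of Garg, Har-Peled and Roth, with its original constants and simultaneously for all linear classifiers and all scales. The classifier is replaced by two independent noisy copies. An example is charged once if the first copy misclassifies it, and once more if the copies disagree on it. The expected charge dominates the 0-1 loss and exceeds it by an amount exponentially small in the squared margin. Hoeffding's inequality and a translation of the Gaussian density finish the proof. No random projection, VC theory, symmetrization, contraction inequality or union bound is used.

## 1 Introduction

A generalization bound tells us how far the training error of a learned classifier can be trusted. When there are many more features than examples, a useful bound has to depend on something other than the dimension. For linear classifiers, a natural candidate is the distribution of the distances of the examples from the separating hyperplane.

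Garg, Har-Peled and Roth [GHR02] gave a bound of this kind. For a scale $k$ of one's choice, an example at distance $\nu$ from the hyperplane contributes a penalty exponentially small in $k\nu^2$, and the remaining term is that of a $k$-dimensional learning problem. Their argument projects the data randomly into $k$ dimensions and applies VC theory there.

This work proves the same bound from two short lemmas. The idea is as follows. Adding Gaussian noise to a classifier changes its prediction on a given example with some probability $q\le 1/2$. Noisy classifiers are easy to analyze, but the noise may hide a mistake of the original classifier, and it does so with probability $q$. Two independent noisy copies, however, disagree with probability $2q(1-q)\ge q$. Counting disagreements therefore pays for the hidden mistakes, and costs almost nothing on examples far from the hyperplane.

Gaussian perturbation comes from the PAC-Bayesian margin analysis of Langford and Shawe-Taylor [LST02], simplified in [McA03, BG22]. Our Lemma 3.4 is a Gaussian case of the PAC-Bayes inequality [McA99], and we write out its standard proof in full. Pairs of random classifiers and their disagreement were used to analyze majority votes in [LLM+06, MLIS20], and the comparison of $q$ with $2q(1-q)$ is familiar from the nearest neighbor rule [CH67]. The closest bound to ours is due to Kabán and Durrant [KD17].

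Our contribution is the choice of loss, error plus disagreement, which we have not seen used for margin bounds. It removes the auxiliary margin threshold of earlier PAC-Bayesian proofs, along with the work of tuning it. Section 3 contains the proof. Section 4 discusses the scope of the statement and compares the proof with existing ones.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on labeled examples $(x,y)\in\mathbb R^n\times\{-1,1\}$, and let $S=\{(x_j,y_j)\}_{j=1}^N$ consist of $N$ independent draws from it. A classifier $h\in\mathbb R^n$ predicts $\operatorname{sign}(h^Tx)$, where $\operatorname{sign}(0)=1$. As in [GHR02], we normalize so that $\|x\|=\|h\|=1$, and write $\nu_j=h^Tx_j$. The indicator function is $I(\cdot)$, and $u_+=\max(u,0)$.

**Definition 2.1** The *expected error* and the *empirical error* of $h$ are
$$\overline E(h)=\Pr_{(x,y)\sim\mathcal D}\big[\operatorname{sign}(h^Tx)\ne y\big],\qquad \widehat E(h,S)=\frac1N\sum_{j=1}^N I\big(\operatorname{sign}(\nu_j)\ne y_j\big).$$

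We need concentration only for a single average.

**Fact 2.2 ([Hoe63])** *If $X_1,\dots,X_N$ are independent copies of a random variable $X\in[0,2]$, then for $\varepsilon\ge0$,*
$$\Pr\Big[E X-\frac1N\sum_j X_j>\varepsilon\Big]\le e^{-N\varepsilon^2/2}.$$

For completeness, let $\psi(\lambda)=\ln E e^{\lambda(EX-X)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''\le1$ because it is the variance of a distribution on an interval of length 2. Thus $\psi(\lambda)\le\lambda^2/2$, and the exponential Markov inequality with $\lambda=\varepsilon$ gives the claim.

The standard Gaussian density $\varphi$, in any dimension, satisfies
$$\varphi(v+u)=\varphi(u)\,e^{-v^Tu-\|v\|^2/2}.\tag{1}$$
In one dimension, taking $v=s\ge0$ and integrating over $u>0$ gives $\Pr[N(0,1)>s]\le\frac12e^{-s^2/2}$.

## 3 The Margin Distribution Bound

The following is Theorem 3.1 of [GHR02]. We state it uniformly, so that both $h$ and $k$ may be chosen after seeing the sample.

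**Theorem 3.1** *Let $S$ be a sample of size $2m$ and let $0<\delta<1$. With probability at least $1-4\delta$, for every classifier $h$ and every $k>0$ with $k+1\le 2m$,*
$$\overline E(h)\le\widehat E(h,S)+\mu_k+2\sqrt{\frac{(k+1)\ln\frac{me}{k+1}+\ln\frac1\delta}{2m}},\tag{2}$$
*where*
$$\mu_k=\frac6{m\delta}\sum_{j=1}^{2m}\exp\Big(-\frac{\nu_j^2k}{8(2+|\nu_j|)^2}\Big).$$
*In particular, the right-hand side may be minimized over $k$.*

The condition $k+1\le2m$ is implicit in [GHR02], as the hypothesis of the Sauer estimate used there. Section 4 shows that the statement is false if $k$ is unrestricted.

### 3.1 Proving the Bound

We define a loss for pairs of classifiers, compare it with the 0-1 loss on one example, and then compare its empirical and expected values.

**Definition 3.2 (pair loss)** For any $w=(a,b)\in\mathbb R^n\times\mathbb R^n$, let
$$\ell(w;x,y)=I\big(\operatorname{sign}(a^Tx)\ne y\big)+I\big(\operatorname{sign}(a^Tx)\ne\operatorname{sign}(b^Tx)\big),$$
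$$\Delta(w)=E_{(x,y)\sim\mathcal D}\,\ell(w;x,y)-\frac1N\sum_{j=1}^N\ell(w;x_j,y_j).$$

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^{2n}$, independent of the data.

**Lemma 3.3** *Let $t\ge0$ and $v=(th,th)$. For every example $(x,y)$, with $\nu=h^Tx$,*
$$0\le E_g\,\ell(v+g;x,y)-I\big(\operatorname{sign}(\nu)\ne y\big)\le\tfrac32e^{-t^2\nu^2/2}.$$

**Proof:** Write $v+g=(a,b)$. Then $a^Tx$ and $b^Tx$ are independent $N(t\nu,1)$ variables. The sign of each differs from $\operatorname{sign}(\nu)$ with probability
$$q=\Pr\big[N(0,1)>t|\nu|\big]\le\tfrac12e^{-t^2\nu^2/2}.$$
The first indicator in $\ell$ has mean $q$ if $h$ is correct and $1-q$ if it is not. The second has mean $2q(1-q)$, which lies in $[q,2q]$ since $q\le1/2$. The difference in the statement is therefore $2q(1-q)\pm q\in[0,3q]$. ∎

**Lemma 3.4** *With probability at least $1-2\delta$ over $S$, every $v\in\mathbb R^{2n}$ satisfies*
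$$E_g\,\Delta(v+g)\le2\sqrt{\frac{\|v\|^2/2+\ln(1/\delta)}{N}}.$$

**Proof:** Let $F(w)=\exp\big(N\Delta(w)_+^2/4\big)$. For fixed $w$, Fact 2.2 gives $\Pr_S[F(w)>s]\le s^{-2}$ for $s\ge1$, so
$$E_SF(w)\le1+\int_1^\infty s^{-2}\,ds=2.$$
Hence $E_SE_gF(g)\le2$. By Markov's inequality, $E_gF(g)\le1/\delta$ with probability at least $1-2\delta$. This event does not involve $v$. When it holds, for every $v$,
$$\frac1\delta\ \ge\ E_gF(g)\ =\ E_g\Big[F(v+g)\,e^{-v^Tg-\|v\|^2/2}\Big]\ \ge\ \exp\Big(\frac N4\big(E_g\Delta(v+g)\big)_+^2-\frac{\|v\|^2}2\Big).$$
The equality is a translation by $v$, using (1). The last step is Jensen's inequality for the convex functions $e^u$ and $u_+^2$, with $E_g\,v^Tg=0$. Taking logarithms gives the claim. ∎

**Proof of Theorem 3.1:** Suppose the event of Lemma 3.4 holds. Take any $h$ and $t\ge0$, and put $v=(th,th)$, so that $\|v\|^2/2=t^2$. Averaging the lower bound of Lemma 3.3 over $\mathcal D$ and its upper bound over $S$ gives
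$$\overline E(h)-\widehat E(h,S)-\frac3{2N}\sum_{j=1}^Ne^{-t^2\nu_j^2/2}\ \le\ E_g\Delta(v+g)\ \le\ 2\sqrt{\frac{t^2+\ln(1/\delta)}N}.\tag{3}$$
Now set $N=2m$ and $t^2=k/16$. The margin term in (3) is at most $\mu_k$, because $8(2+|\nu_j|)^2\ge32$ and $3/4\le6/\delta$. Also $t^2\le(k+1)\ln\frac{me}{k+1}$, because $\ln\frac{me}{k+1}\ge\ln\frac e2>\frac14$. This proves (2). ∎

## 4 Analysis

The proof is now complete. The remarks below concern the strength and the exact form of the statement.

**A sharper form.** Take $t^2=k$ in (3). With probability at least $1-2\delta$, for all $h$ and all real $k\ge0$,
$$\overline E(h)\le\widehat E(h,S)+\frac3{2N}\sum_{j=1}^Ne^{-k\nu_j^2/2}+2\sqrt{\frac{k+\ln(1/\delta)}N}.\tag{4}$$
Compared with (2), the margin term has no factor $1/\delta$ and decays faster, and no logarithm multiplies $k$.

**Two-sided deviations.** Reversing all labels replaces $\overline E$ and $\widehat E$ by $1-\overline E$ and $1-\widehat E$, and leaves the $\nu_j$ unchanged. Each direction fails with probability at most $2\delta$. So with probability at least $1-4\delta$, the error terms in (2) and (4) bound $|\overline E(h)-\widehat E(h,S)|$.

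**Using half of the sample.** The last display of the proof in [GHR02] measures the empirical error on the first half $S_1$ of $S$. That version follows as well. We may assume $\mu_k<1$, since otherwise the bound is trivial. As $|\nu_j|\le1$, we have $\mu_k\ge(12/\delta)e^{-k/72}$, so $\ln(1/\delta)<k/72$. Apply (3) to $S_1$, with $N=m$ and $t^2=k/16$. The margin term is still at most $\mu_k$, and
$$\frac{k/16+\ln\frac1\delta}{m}\le\frac{k/4+\ln\frac1\delta}{2m}\le\frac{(k+1)\ln\frac{me}{k+1}+\ln\frac1\delta}{2m}.$$
Thus (2) also holds with $\widehat E(h,S_1)$ in place of $\widehat E(h,S)$.

**The range of $k$.** Some upper limit on $k$ is necessary in (2), even for a fixed $h$. Let $x=\pm h$ with equal probability and let $y=1$, so that $\overline E(h)=1/2$. Choose
$$k+1=\lceil em\rceil+3,\qquad \ln\frac1\delta=(k+1)\ln\frac{k+1}{em}.$$
The square root in (2) then vanishes. From $1-1/u\le\ln u\le u-1$ we get $3\le\ln(1/\delta)\le5$ for $m\ge6$. Hence $\mu_k=(12/\delta)e^{-k/72}<1/(2m)$ for large $m$, and (2) fails whenever $\widehat E(h,S)<1/2$. The probability of this tends to $1/2$, whereas $4\delta<1/5$. Inequality (4) needs no restriction on $k$.

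### 4.1 Comparison with Existing Proofs

**Random projection.** The argument of [GHR02] combines Johnson–Lindenstrauss concentration, a bound on sign changes under projection, Markov's inequality over the projection matrix, a double sample, the VC dimension of halfspaces, and a union bound through Sauer's lemma. Its projection estimate is proved for a fixed $h$ and then used under a supremum over $h$, a step that requires further justification. In our proof, the single event $E_gF(g)\le1/\delta$ serves every $h$ and $k$.

**Rademacher complexity.** Margin bounds without logarithmic factors are known from [KP02, BM02]. Kabán and Durrant [KD17, Theorem 3.1] obtain such a bound in terms of the probability of a sign change under random projection. For a fixed $k$ it has the same form as (4), so we claim no new rate. This route rests on the bounded differences inequality, symmetrization, the contraction inequality for a Lipschitz surrogate loss, and an estimate of the Rademacher average of the ball. A union bound over scales then allows $k$ to depend on the data. Section 3.1 uses none of these steps. The asymptotically tight margin bound of Larsen and Schalburg [LS25] is sharper when the error is small, and its proof uses both random projection and Rademacher complexity.

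**PAC-Bayes with one noisy classifier.** The simplest earlier arguments we know are those of [LST02, McA03, BG22]. They invoke a PAC-Bayes theorem, whose role is played here by Lemma 3.4, and then pass from the noisy classifier back to $h$. There are two standard ways to do so.

The first bounds the error of $h$ by twice the error of its noisy version. This doubles the empirical error, and so does not give (2).

The second charges the noisy classifier whenever its margin falls below a threshold $\theta$. This leaves an additive error $e^{-\Omega(\theta^2)}$, so $\theta$ must be tuned. In [BG22], $\theta^2$ is of order $\ln m$, which gives a complexity of order $\gamma^{-2}\ln m$ at margin $\gamma$. That bound does not imply (2). If all examples are correctly classified with margin $C/\sqrt m$, for a large constant $C$, it becomes vacuous as $m$ grows, while (2) does not. To recover (2) along these lines, one would choose a threshold for each $k$, absorb the additive errors, and take a union bound over $k$.

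The pair loss replaces these three steps by the inequality $q\le2q(1-q)\le2q$. It has no parameter, so one loss works at all scales.

## 5 Conclusions

The margin distribution bound of [GHR02] follows from two observations. The disagreement of two noisy copies of a classifier pays for the mistakes that the noise hides, and one Gaussian average controls all of its translates. Together they give the bound with its stated constants, uniformly in the classifier and the scale, as well as the sharper form (4). The first observation needs only that the noise changes each prediction with probability at most $1/2$, so it may also be useful for other classifiers that are majority votes of their perturbations.
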